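# Limits of Free Energy Computation by Projected Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latorre, Hartmann and Schütte compute free energy profiles by steering the positions of a Langevin system with projected kinetic energy and reweighting its paths with Jarzynski's formula. We determine when this is exact, for scalar friction and a reaction coordinate $\phi$ with compact, connected, regular level sets. For any smooth protocol of positive speed, the formula holds for all potentials if and only if $|\nabla\phi|$ is constant on each level set. The Fixman correction does not enlarge this class. The obstruction is an undamped normal momentum, whose effect survives infinitely slow pulling. If $|\nabla\phi|$ varies on every level set, a uniformly small change of the potential makes the adiabatic estimate approximate any prescribed profile. Under two sign conditions, the least adiabatic error of the Fixman-corrected method, over protocol shapes with peak speed at most $K$ times the mean, is $(\mathcal L^2+o(1))/\ln K$ with an explicit constant $\mathcal L$. Rotating the momenta together with the normal restores the formula for every such $\phi$.

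*Keywords:* Free energy, Langevin dynamics, Jarzynski's equality, Gauss map, Averaging, Optimal protocols

## 1. Introduction

For a potential $V$ on $\mathbb R^n$ and an inverse temperature $\beta>0$, the free energy along a reaction coordinate $\phi$ is

$$F(\xi)=-\beta^{-1}\ln Z(\xi),\qquad Z(\xi)=\int e^{-\beta V(q)}\,\delta(\phi(q)-\xi)\,dq .$$

Let $\mu_\xi$ be the associated probability measure on $\Sigma_\xi=\phi^{-1}(\xi)$. For any vector field $b$ with $b\cdot\nabla\phi=1$ one has the mean force formula [1]

$$F'(\xi)=\int f\,d\mu_\xi,\qquad f=b\cdot\nabla V-\beta^{-1}\nabla\cdot b. \tag{1}$$

The usual choice of $b$ is $B=\nabla\phi/|\nabla\phi|^2$. Nonequilibrium methods move $\phi(q_t)$ from $0$ to $1$ with a prescribed speed $u(t)$, and recover $\Delta F=F(1)-F(0)$ from an equality of Jarzynski type [2],

$$\mathbf E\,e^{-\beta W(\tau)}=e^{-\beta\Delta F},\qquad W(t)=\int_0^t f(q_{t'})\,u(t')\,dt'. \tag{2}$$

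For overdamped dynamics, (2) was proved in [3] and generalized in [4]. Latorre, Hartmann and Schütte [5] proposed an inertial sampler with the same work. They remove the normal momentum from the kinetic energy and add the control $uB$ to the equation for the positions. They state (2) for general $\phi$, assert that slow pulling recovers thermodynamic integration, and ask how much can be gained by choosing the protocol well.

Here we determine the limits of this construction. We assume scalar friction, compact connected regular level sets, and smooth protocols whose speed is positive except possibly at the endpoints.

* A control acting only on positions gives (2) for all potentials, after the Fixman correction, exactly when its flow preserves the unit normal of the level sets. For $b=B$ this means that $|\nabla\phi|$ is constant on each level set. Thus [5, Theorem 2.6] is false in the generality stated (Theorem 2.3 and Corollary 2.4).
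* For $b=B$, infinitely slow pulling leads to a deterministic profile, which we compute (Theorem 2.6). If $|\nabla\phi|$ varies on every level set, a uniformly small change of $V$ brings this profile close to any prescribed one (Theorem 3.1).
* Under two sign conditions, optimizing the shape of the protocol reduces the adiabatic error of the Fixman-corrected sampler only logarithmically in the ratio of peak to mean speed. We find the sharp constant (Theorem 3.2).

The mechanism is absent from the numerical example of [5], whose reaction coordinate is linear.

Constrained Langevin dynamics is known to need the Fixman potential $\beta^{-1}\ln|\nabla\phi|$ in order to sample $\mu_\xi$ [6, 7]; see [8] for ambient space formulations. Our obstruction is a different one, since it survives every correction of the potential and of $f$ by functions of position that do not depend on $V$. Lelièvre, Rousset and Stoltz [7] proved an inertial Jarzynski equality for general $\phi$, with other dynamics and a work that depends on the momenta. Their dynamics underlies the sampler of [9], whose authors note that escorting fields are difficult to adapt to nonlinear coordinates. The positive half of Theorem 2.3 admits every escorting field $b$, for a scalar coordinate in continuous time, and keeps the work bounded at all speeds. That half combines the escorting principle of [10] with Kato's transport of projections [11].

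Section 2 derives the equation for the normal momentum, the criterion for (2), and the adiabatic limit. The examples and the lower bound are in Section 3, and Section 4 discusses what remains open.

## 2. Langevin dynamics with projected momenta

Let $n\ge2$. We assume that $\mathcal Q=\phi^{-1}([0,1])$ is compact, that $\phi$ is smooth with $\nabla\phi\neq0$ near $\mathcal Q$, and that each $\Sigma_\xi$, $0\le \xi\le1$, is nonempty and connected. All potentials and fields are smooth on $\mathcal Q$. Put

$$\nu=\frac{\nabla\phi}{|\nabla\phi|},\qquad P=I-\nu\nu^T,\qquad \ell=\ln|\nabla\phi| .$$

A *shape* is a function $\zeta\in C^\infty([0,1])$ with $\zeta(0)=0$, $\zeta(1)=1$ and $\zeta'>0$ on $(0,1)$. A *protocol* is $\xi(t)=\zeta(t/\tau)$, with speed $u=\dot\xi$. This includes the sinusoidal protocol of [5].

Given $b$ with $b\cdot\nabla\phi=1$ and a field $\Omega(q)$ of skew-symmetric matrices, consider

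$$\begin{aligned}
dq&=(Pp+ub)\,dt,\\
dp&=\Big(-\nabla_q\big(\tfrac12|Pp|^2+U\big)-\gamma Pp+u\,\Omega p\Big)dt+\sigma\,dw .
\end{aligned}\tag{3}$$

Here $w$ is an $n$-dimensional Brownian motion, $\gamma>0$, $\sigma^2=2\gamma/\beta$, and

$$U=V+\beta^{-1}\ell+C$$

with an optional correction $C(q)$. The sampler of [5] is the case $b=B$, $\Omega=0$, $C=-\beta^{-1}\ell$. Its *Fixman-corrected* version has $C=0$.

Write $p=v+\lambda\nabla\phi$ with $v=Pp$. Initially $q_0\sim\mu_0$ and, given $q_0$, $v_0\sim\mathcal N(0,\beta^{-1}P)$. The Boltzmann density is flat in $\lambda$ and does not define a law for $\lambda_0$. We allow any conditional law of $\lambda_0$ given $(q_0,v_0)$ that has bounded second moment and does not depend on $V$ or $\tau$. An example is $\lambda_0=0$, as in the simulations of [5].

The coupling between $\lambda$ and the other variables is described by the tangential vector field

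$$\Gamma=P\,\nabla^2\phi\,b-\Omega\nabla\phi=|\nabla\phi|\,\big((b\cdot\nabla)\nu-\Omega\nu\big).$$

For $b=B$ and $\Omega=0$ we have $\Gamma=P\nabla\ell$, because $\nabla^2\phi\,B=\nabla\ell$.

**Lemma 2.1.** *Up to its explosion time, the solution of (3) satisfies $\phi(q_t)=\xi(t)$, $dq=(v+ub)\,dt$, and*

$$dv=\big(-P\nabla U-\gamma v-(v\cdot\nabla^2\phi\,v)B\big)dt+\sigma P\,dw+u\big(\Omega v-\lambda\Gamma-(v\cdot\Gamma)B\big)dt, \tag{4}$$

$$d\lambda=\big(-B\cdot\nabla U+e^{-2\ell}\,v\cdot\nabla^2\phi\,v\big)dt+\sigma B\cdot dw+u\big(e^{-2\ell}\,v\cdot\Gamma-\lambda\,b\cdot\nabla\ell\big)dt. \tag{5}$$

*Proof.* The first claim follows from $\nabla\phi\cdot(v+ub)=u$. Since $\frac12|Pp|^2=\min_\lambda\frac12|p-\lambda\nabla\phi|^2$, its gradient in $q$ is $-\lambda\nabla^2\phi\,v$. The path $q_t$ is differentiable, so no Itô corrections arise when we differentiate $v=p-\lambda\nabla\phi$:

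$$dv+\nabla\phi\,d\lambda=\big(-\nabla U-\gamma v+u\Omega v-u\lambda(\nabla^2\phi\,b-\Omega\nabla\phi)\big)dt+\sigma\,dw .$$

Differentiating $v\cdot\nabla\phi=0$ gives $\nabla\phi\cdot dv=-v\cdot\nabla^2\phi\,(v+ub)\,dt$. Taking tangential and normal components, and using $\Omega^T=-\Omega$, yields (4) and (5). □

There is no friction in (5), and $\lambda$ acts on $v$ through the force $-u\lambda\Gamma$. In the setting of [5], this corresponds to the term $B\cdot\nabla_q\frac12|Pp|^2=-\lambda\,v\cdot\nabla\ell$, which is missing from Corollary 2.5 there.

*Unforced dynamics and stationary distribution.* For $u=0$, the pair $(q,v)$ follows the usual constrained Langevin dynamics on the tangent bundle $T\Sigma_\xi$. Let $L_\theta$ be its generator when $U$ is replaced by $U+\theta\ell$, with $\theta\in\mathbb R$. Define

$$G(\xi,\theta)=-\beta^{-1}\ln\int e^{-\beta(V+C+\theta\ell)}\,\delta(\phi-\xi)\,dq .$$

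Let $\mu_{\xi,\theta}$ be the corresponding probability measure, with expectation $\langle\cdot\rangle_{\xi,\theta}$. Formula (1) with $b=B$, and differentiation in $\theta$, give

$$G_\xi=\langle f+B\cdot\nabla(C+\theta\ell)\rangle_{\xi,\theta},\qquad G_\theta=\langle\ell\rangle_{\xi,\theta},\qquad G_{\theta\theta}=-\beta\operatorname{Var}_{\xi,\theta}(\ell). \tag{6}$$

We use one standard fact. On a compact connected manifold, constrained Langevin dynamics with positive friction is ergodic, and the canonical measure is its only invariant probability measure [7, (1.10) and Section 3.1]. Since $\delta(\phi-\xi)\,dq$ is $e^{-\ell}$ times the surface measure, the canonical measure for $L_\theta$ is

$$\mu_{\xi,\theta}(dq)\;\mathcal N(0,\beta^{-1}P(q))(dv). \tag{7}$$

By Echeverría's theorem [12, Theorem 4.9.17], a probability measure $\pi$ with $\int L_\theta g\,d\pi=0$ for all $g\in C_c^\infty(T\Sigma_\xi)$ is invariant, and therefore equals (7).

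**Lemma 2.2.** *Let $b=B$ and $\Omega=0$. Then (3) does not explode. For fixed $V$, $C$ and $\zeta$ there is $\tau_0$ such that*

$$\sup_{\tau\ge\tau_0}\ \sup_{t\le\tau}\ \mathbf E\big[\,|v_t|^4+(\lambda_t/\tau)^2\big]<\infty .$$

*Proof.* Put $\Lambda_t=\lambda_t/\tau$ and $\mathcal E_t=\frac12|v_t|^2+u(t)\lambda_t\ell(q_t)$. In Itô's formula for $\mathcal E$, the two terms $\pm u\lambda\,v\cdot\nabla\ell$ cancel. Since $u=\zeta'/\tau$ and $\dot u=\zeta''/\tau^2$, we obtain

$$\begin{aligned}
d\Lambda&=\tau^{-1}a_t\,dt+\tau^{-1}\sigma B\cdot dw, & |a_t|&\le c\,(1+|v|^2+|\Lambda|),\\
d\mathcal E&=(-\gamma|v|^2+r_t)\,dt+\sigma(v+u\ell B)\cdot dw,\quad & |r_t|&\le c\,(1+|v|+|\Lambda|+\tau^{-1}|v|^2).
\end{aligned}\tag{8}$$

The constant $c$ is uniform for $\tau\ge1$.

First fix any $\tau>0$. For large $c_1$, the quantity $\mathcal V=\mathcal E+c_1(1+\Lambda^2)^{1/2}$ is comparable to $1+|v|^2+|\Lambda|$. Its drift and the density of its quadratic variation are at most a constant times $\mathcal V$. Stopping and Gronwall's inequality, applied to $\mathcal V^2$, exclude explosion and give $\sup_{t\le\tau}\mathbf E\mathcal V_t^2<\infty$.

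For large $\tau$, the drift of $\mathcal E$ is at most $-\gamma\mathcal E+c(1+|\Lambda|)$. Let $X(t)$ and $Y(t)$ be the suprema over $[0,t]$ of the $L^2$ norms of $|v|^2$ and $\Lambda$. Variation of constants and Itô's isometry give $X\le c(1+Y+X^{1/2})$, hence $X\le c(1+Y)$. The first line of (8) gives

$$Y(t)\le c+\frac c\tau\int_0^t(1+X+Y)\,dt' .$$

Gronwall's inequality now bounds $Y$ and $X$ uniformly in $\tau$. □

### 2.1. Jarzynski's equality and the Gauss map

When we say that (2) holds, we include the requirement that (3) almost surely does not explode on $[0,\tau]$.

**Theorem 2.3.** *Fix $b$, $\Omega$ and any one protocol. The following are equivalent.*

*(a) $(b\cdot\nabla)\nu=\Omega\nu$ on $\mathcal Q$.*

*(b) With $C=0$, equality (2) holds for every potential $V$.*

*(c) There are functions $C(q)$ and $f_0(q)$ such that (2), with $f+f_0$ in place of $f$, holds for every potential $V$.*

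*Proof.* Clearly (b) implies (c).

*(a) implies (b).* Here $\Gamma=0$, so $(q,v)$ solves a closed equation: the unforced dynamics plus the drift $u\,(b,\Omega v)$. The drift of $|v|^2$ is bounded above, so $v$ does not explode. Neither does $\lambda$, since (5) is linear in $\lambda$.

Let $\Phi_s$ be the flow of $(b,\Omega v)$. Along it, $\dot\nu=\Omega\nu$ and $\dot v=\Omega v$. Hence $\Phi_s$ maps $T\Sigma_\xi$ onto $T\Sigma_{\xi+s}$ and acts on tangent spaces by linear isometries. Set

$$m_\xi=e^{-\beta V}\delta(\phi-\xi)\,dq\;\mathcal N(0,\beta^{-1}P)(dv),$$

a measure of mass $Z(\xi)$. The flow of $b$ shifts $\phi$ by $s$ and has Jacobian $\exp\int_0^s\nabla\cdot b$, while the isometries preserve the Gaussian factor. Therefore

$$(\Phi_s)_*\Big[\exp\Big(-\beta\int_0^sf\circ\Phi_{s'}\,ds'\Big)\,m_\xi\Big]=m_{\xi+s}. \tag{9}$$

The process $y_t=\Phi_{-\xi(t)}(q_t,v_t)$ lives on $T\Sigma_0$. By Itô's formula, $u$ drops out of its equation. The coefficients of that equation are those of the unforced dynamics on $T\Sigma_{\xi(t)}$, pulled back by $\Phi_{\xi(t)}$, and they are smooth in $(\xi,y)$.

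Take a partition $0=t_0<\dots<t_N=\tau$, and let $y^N$ solve the equation with $\xi(t)$ frozen at $\xi(t_j)$ on $[t_j,t_{j+1})$. In the original variables, this process alternates between unforced dynamics, which preserves $m_\xi$ by (7), and jumps along $\Phi$. By (9) and induction,

$$\mathbf E\,e^{-\beta W^N}=\frac{Z(1)}{Z(0)},\qquad W^N=\sum_{j=1}^N\int_{\xi(t_{j-1})}^{\xi(t_j)}f\big(\Phi_s(y^N_{t_j})\big)\,ds .$$

As the mesh tends to zero, the coefficients converge locally uniformly, with common local Lipschitz bounds. Since $y$ does not explode, $y^N\to y$ uniformly in probability. Thus $W^N\to W(\tau)$ in probability. As $|W^N|\le\max|f|$, we obtain (2).

*(c) implies (a).* We first identify the law of $q_t$ for potentials with deterministic work. We then show that a normal force would change this law unless $\Gamma=0$.

The flow of $b$ identifies $\mathcal Q$ with $\Sigma_0\times[0,1]$. We can therefore solve

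$$b\cdot\nabla V_0=\beta^{-1}\nabla\cdot b-f_0$$

with arbitrary smooth values on $\Sigma_0$. For $V=V_0+h(\phi)$, with any smooth $h$, the corrected work is the constant $h(1)-h(0)$. By (c), this constant equals $\Delta F$.

Let $g$ be smooth with $b\cdot\nabla g=0$, and let $\chi\in C_c^\infty(0,1)$. Adding $\epsilon\chi(\phi)g$ to $V$ changes neither $\Delta F$ nor the initial law. It adds $\epsilon J$ to the work, where

$$J=\int_0^\tau g(q_t)\,\frac{d}{dt}\chi(\xi(t))\,dt .$$

So (c) gives $\mathbf E^\epsilon e^{-\beta\epsilon J}=1$, where $\mathbf E^\epsilon$ refers to the perturbed dynamics. Since $J$ is bounded, $\mathbf E^\epsilon J=O(\epsilon)$. The added force is uniformly $O(\epsilon)$, so by Girsanov's theorem the path laws converge in total variation as $\epsilon\to0$. Hence $\mathbf E^0J=0$. As $\chi$ is arbitrary,

$$\mathbf E\,g(q_t)=\int g\,d\mu_0\qquad\text{for all }t\in[0,\tau]\text{ and all }h. \tag{10}$$

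In other words, the law of $q_t$ is the image of $\mu_0$ under the flow of $b$.

Now fix $t_1\in(0,\tau)$ and a nonzero $\alpha\in C_c^\infty(0,1)$ with $\alpha\ge0$. For small $\delta>0$, choose $h$ so that

$$h'(\xi(t))=-\delta^{-3}\alpha\big((t-t_1)/\delta\big).$$

This leaves the process unchanged up to time $t_1$. The force $-h'\nabla\phi$ is normal, so it does not appear in (4), and it adds $-h'$ to the drift in (5).

Consider $(\hat q,\hat v,\hat\lambda)(s)=(q,\delta v,\delta^2\lambda)_{t_1+\delta s}$ for $0\le s\le1$. As $\delta\to0$, the initial values tend to $(q_{t_1},0,0)$ and the noise coefficients are $O(\delta^{3/2})$. The drift converges locally uniformly to that of

$$\hat q'=\hat v,\qquad \hat v'=-(\hat v\cdot\nabla^2\phi\,\hat v)B-u(t_1)\hat\lambda\,\Gamma(\hat q),\qquad \hat\lambda'=\alpha. \tag{11}$$

This system describes a particle on the compact manifold $\Sigma_{\xi(t_1)}$, starting at rest and subject to a bounded force. Its solution exists on $[0,1]$. By Gronwall's inequality in a neighborhood of that solution, $q_{t_1+\delta}$ converges in probability to its endpoint $\hat q(1)$. So (10) gives $\mathbf E\,g(\hat q(1))=\mathbf E\,g(q_{t_1})$.

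Replace $\alpha$ by $\epsilon\alpha$. Linearizing (11) at rest gives, uniformly in the starting point,

$$\hat q(1)=q_{t_1}-\epsilon\,u(t_1)\,\Gamma(q_{t_1})\int_0^1\tfrac12(1-s)^2\alpha(s)\,ds+O(\epsilon^2).$$

It follows that $\mathbf E[(\Gamma\cdot\nabla g)(q_{t_1})]=0$. By the choice of $V_0$ on $\Sigma_0$, the law of $q_{t_1}$ can have any smooth positive density. The restriction of $g$ to $\Sigma_{\xi(t_1)}$ is also arbitrary. As $\Gamma$ is tangential, it vanishes on $\Sigma_{\xi(t_1)}$. Since $t_1$ was arbitrary, (a) follows by continuity. □

**Corollary 2.4.** *For any fixed protocol, the sampler of [5] satisfies (2) for all $V$ if and only if $|\nabla\phi|$ is constant on each $\Sigma_\xi$. Otherwise, for any fixed corrections $C$ and $f_0$, the equality fails for an open dense set of $V\in C^\infty(\mathcal Q)$.*

*Proof.* Here (a) reads $P\nabla\ell=0$. If it holds, the Fixman term has no effect on $(q,v)$, so (b) applies to the original sampler.

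If it fails, Theorem 2.3 and Lemma 2.2 give a potential $V_*$ for which the two sides of (2) differ. By Girsanov's theorem, $Z(0)\,\mathbf E\,e^{-\beta W}$ is a constant independent of $V$ times

$$\mathbf E_{V=0}\exp\Big(-\beta V(q_0)-\beta W-\frac1\sigma\int_0^\tau\nabla V\cdot dw-\frac1{2\sigma^2}\int_0^\tau|\nabla V|^2dt\Big),$$

where $W$ is still the work functional of $V$. Stochastic integrals of bounded integrands have all exponential moments. So this expression is continuous in $V$ for the $C^1$ norm and analytic along every line of potentials. The same holds for $Z(1)$. The set where the two sides differ is therefore open, and on every line through $V_*$ its complement is discrete. □

**Corollary 2.5.** *For every $b$, condition (a) holds with*

$$\Omega=a\nu^T-\nu a^T,\qquad a=(b\cdot\nabla)\nu. \tag{12}$$

*If instead $\Omega=0$ is required, then:*

*(i) If the Gauss curvature of the level sets vanishes nowhere, exactly one field $b$ satisfies (a). If $\nabla^2\phi$ is positive definite, this field is proportional to the Newton direction $(\nabla^2\phi)^{-1}\nabla\phi$.*

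*(ii) If two level sets have different total absolute Gauss curvature, no field $b$ satisfies (a).*

*Proof.* Since $a\cdot\nu=0$, formula (12) gives $\Omega\nu=a$.

For (i), write $b=B+b_T$ with $b_T$ tangential. Condition (a) becomes $P\nabla^2\phi\,b_T=-P\nabla\ell$. On the tangent space, $P\nabla^2\phi$ is $|\nabla\phi|$ times the shape operator, which is invertible by assumption. Condition (a) also says that $\nabla^2\phi\,b$ is parallel to $\nabla\phi$, which identifies the Newton direction.

For (ii), condition (a) makes $\nu$ constant along the flow of $b$. This flow then preserves the pullback by $\nu$ of the area density of the unit sphere. The integral of that pullback is the total absolute curvature. □

Case (ii) occurs, for instance, in the plane whenever one level curve is convex and another is not. The matrix (12) is Kato's generator [11]. For $b=B$ it equals $\nabla\ell\,B^T-B\,\nabla\ell^T$, so it needs no derivatives beyond those in the Fixman force.

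### 2.2. Adiabatic limit

From now on $b=B$ and $\Omega=0$. Over a time $\tau$, the undamped momentum $\lambda$ can grow to order $\tau$, while $u$ is of order $1/\tau$. The force $-u\lambda P\nabla\ell$ can thus remain of order one. It acts as an extra Fixman force whose strength depends on the past.

For a shape $\zeta$, let $\Lambda$ solve

$$\Lambda'(s)=-G_\xi\big(\zeta(s),\zeta'(s)\Lambda(s)\big),\qquad\Lambda(0)=0. \tag{13}$$

By (6), $G_\xi$ is smooth and $|G_\xi|\le c(1+|\theta|)$, so there is a unique solution on $[0,1]$. Define

$$\theta(\zeta(s))=\zeta'(s)\Lambda(s),\qquad \widehat F(\xi)=\int_0^\xi\langle f\rangle_{x,\theta(x)}\,dx. \tag{14}$$

**Theorem 2.6.** *Fix $V$, $C$ and $\zeta$. As $\tau\to\infty$,*

$$\sup_{0\le s\le1}\big|W(\tau s)-\widehat F(\zeta(s))\big|\to0\quad\text{in probability.}$$

*Consequently the Jarzynski estimate of the profile converges to $\widehat F$, whether it is formed with any number of sample paths or with the exact expectation.*

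*Proof.* We use the occupation measure method of Kurtz [13]. Put

$$\Lambda^\tau(s)=\lambda_{\tau s}/\tau,\qquad \pi^\tau(ds\,dq\,dv)=ds\,\delta_{(q_{\tau s},v_{\tau s})}(dq\,dv).$$

By (8) and Lemma 2.2, $\Lambda^\tau$ is the sum of $\lambda_0/\tau$, a martingale with quadratic variation $O(1/\tau)$, and the integral of a process bounded in $L^2$. It is therefore tight in $C([0,1])$. The fourth moment bound makes $\pi^\tau$ tight for the Wasserstein distance of order two.

Let $(\Lambda^*,\pi)$ be a subsequential limit in law, and put $\theta^*=\zeta'\Lambda^*$. Then $\pi=ds\,\pi_s$, with $\pi_s$ carried by $T\Sigma_{\zeta(s)}$ for almost every $s$.

Apply Itô's formula to $\chi(t/\tau)g(q_t,v_t)$, with $\chi\in C_c^\infty(0,1)$ and $g\in C_c^\infty(\mathbb R^{2n})$, and divide by $\tau$. By (4), the drift of $g$ is $L_{u\lambda}g+O(1/\tau)$. Hence

$$\int\chi(s)\,L_{\zeta'(s)\Lambda^\tau(s)}\,g\;d\pi^\tau\to0\quad\text{in }L^2 .$$

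This integral is a continuous function of $(\Lambda^\tau,\pi^\tau)$. Using countable dense families of test functions, we find that almost surely, for almost every $s$, $\int L_{\theta^*(s)}g\,d\pi_s=0$ for all $g$. So $\pi_s$ is the measure (7) with parameters $(\zeta(s),\theta^*(s))$.

The drift in (5) grows at most quadratically in $v$, so we may pass to the limit there as well:

$$\Lambda^*(s)=\int_0^s\Big\langle-B\cdot\nabla(U+\theta^*\ell)+\beta^{-1}e^{-2\ell}\operatorname{tr}(P\nabla^2\phi)\Big\rangle_{\zeta,\theta^*}\,ds' .$$

A direct computation gives $e^{-2\ell}\operatorname{tr}(P\nabla^2\phi)=\nabla\cdot B+B\cdot\nabla\ell$. By (6), the integrand is therefore $-G_\xi(\zeta,\theta^*)$, and $\Lambda^*=\Lambda$. The limit is unique and deterministic, so the convergence holds in probability.

Finally, $W(\tau s)=\int\mathbf 1_{[0,s]}\,f\,\zeta'\,d\pi^\tau$ converges to $\widehat F(\zeta(s))$ for each $s$. These functions have a common Lipschitz constant, so the convergence is uniform. Since $|W|\le\max|f|$, the weights also converge in $L^1$, uniformly in $s$. This proves the last assertion. □

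## 3. Examples and optimal protocols

We begin with a free particle, for which (13) can be solved explicitly. Let $A$ be a positive definite matrix, not a multiple of $I$, with smallest eigenvalue $a_1$. For $R>0$ take

$$V=0,\qquad\phi(q)=\frac1{2R}\ln(q\cdot Aq),\qquad\zeta(s)=s .$$

The level sets are similar ellipsoids, and $\Delta F=-nR/\beta$. The function $\rho=(q\cdot Aq)/|Aq|^2$ depends only on the direction of $q$, and

$$B=R\rho Aq,\qquad\ell=-R\phi-\tfrac12\ln\rho-\ln R,\qquad f=-\frac R\beta\big(\rho\operatorname{tr}A+Aq\cdot\nabla\rho\big).$$

For $C=0$, scaling gives $G_\xi=-R(n/\beta+\theta)$, and therefore

$$\beta\theta(\xi)=n\,(e^{R\xi}-1).$$

For the original sampler, the same formula holds with $n-1$ in place of $n$.

In both cases the law of the direction is tilted by the factor $\rho^{\beta\theta/2}$. As $R\to\infty$ it concentrates, for each $\xi>0$, on the maxima of $\rho$. There $\rho=1/a_1$ and $\nabla\rho=0$. Dominated convergence gives

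$$\lim_{R\to\infty}\frac{\widehat F(1)}{\Delta F}=\frac{\operatorname{tr}A}{n\,a_1}>1 .$$

So infinitely slow pulling can be wrong by an arbitrarily large factor, while the variance of the work tends to zero. In contrast, the field of Corollary 2.5(i) is $b=Rq$, and with it $W(\tau)=\Delta F$ on every path.

The next result shows that the adiabatic estimate need bear no relation to the true profile.

**Theorem 3.1.** *Suppose that $|\nabla\phi|$ is nonconstant on every $\Sigma_\xi$. Fix $V$, $C$ and a shape $\zeta$. For every continuous $F_*$ on $[0,1]$ with $F_*(0)=0$, and every $\eta>0$, there is a smooth potential $V_\eta$ whose adiabatic estimate $\widehat F_\eta$ satisfies*

$$\max_{[0,1]}|\widehat F_\eta-F_*|<\eta,\qquad\text{while}\qquad\max_{\mathcal Q}|V_\eta-V|<\eta .$$

*In particular, the true free energies of $V_\eta$ and $V$ differ by less than $\eta$.*

*Proof.* We produce a drift from two small oscillations that are out of phase, a device known from [14]. We may assume that $F_*$ is smooth. Throughout, $G$, $f$ and $\langle\cdot\rangle$ refer to $V$.

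Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and solve

$$\bar\Lambda'=-G_\xi(\zeta,\zeta'\bar\Lambda)-\chi(\zeta)^2\big(F_*'(\zeta)-\langle f\rangle_{\zeta,\zeta'\bar\Lambda}\big),\qquad\bar\Lambda(0)=0 .$$

Regard $z=\zeta'$ and $\bar\theta=\zeta'\bar\Lambda$ as functions of $\xi=\zeta(s)$. They are smooth on $(0,1)$, and primes now denote derivatives in $\xi$. With $r=F_*'-\langle f\rangle_{\xi,\bar\theta}$ we have

$$z\,(\bar\theta/z)'=-G_\xi(\xi,\bar\theta)-\chi^2r. \tag{15}$$

By (6) and the hypothesis, $G_{\theta\theta}<0$. For small $\epsilon>0$ define

$$k=-\epsilon\chi\cos(\xi/\epsilon^2),\qquad \omega=\bar\theta+\frac{2\epsilon\chi r}{G_{\theta\theta}(\xi,\bar\theta)}\sin(\xi/\epsilon^2),\qquad\theta=\omega-k .$$

We use the potential $V+h(\phi)+k(\phi)\ell$, with $h$ still to be chosen. For this potential, $G(\xi,\vartheta)$ is replaced by $h(\xi)+G(\xi,\vartheta+k(\xi))$. Thus $\theta/z$ solves its equation (13) provided that

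$$z\,(\theta/z)'=-h'-G_\xi(\xi,\omega)-k'G_\theta(\xi,\omega). \tag{16}$$

Define $h$ by (16) and $h(0)=0$. By (15), $h'$ vanishes outside the support of $\chi$, so $h$ is smooth on $[0,1]$.

Subtract (15) from (16) and integrate. Both $\omega-\bar\theta$ and $\theta-\bar\theta$ are $O(\epsilon)$ and vanish outside the support of $\chi$. After one integration by parts we obtain, uniformly in $\xi$,

$$\int_0^\xi\big(h'+k'G_\theta(x,\omega)\big)dx=\int_0^\xi\chi^2r\,dx+O(\epsilon). \tag{17}$$

On the other hand, Taylor's formula gives

$$k'G_\theta(\xi,\omega)=\epsilon^{-1}\chi\,G_\theta(\xi,\bar\theta)\sin(\xi/\epsilon^2)+2\chi^2r\sin^2(\xi/\epsilon^2)+O(\epsilon).$$

The primitive of the first term is $O(\epsilon)$, and that of the second is $\int_0^\xi\chi^2r+O(\epsilon^2)$. Comparison with (17) shows that $h=O(\epsilon)$. So the perturbation of $V$ is uniformly $O(\epsilon)$.

The new local mean force is $f+h'+k'\ell+kB\cdot\nabla\ell$, and in (14) it is averaged against $\mu_{\xi,\omega}$. By (6) and (17), the new adiabatic estimate is

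$$\int_0^\xi\big(\langle f\rangle_{x,\bar\theta}+\chi^2r\big)dx+O(\epsilon)=F_*(\xi)-\int_0^\xi(1-\chi^2)\,r\,dx+O(\epsilon).$$

The bound $|r|\le\max|F_*'|+\max|f|$ does not depend on $\chi$. It remains to choose $\chi$ with $\int_0^1(1-\chi^2)$ small, and then $\epsilon$ small. □

We now turn to the question raised in [5] of how much the protocol can help. The function $\zeta'$ is the ratio of the speed to the mean speed $1/\tau$. Write $\widehat F_\zeta$ for (14), and set

$$\operatorname{Err}(K)=\inf\big\{\,|\widehat F_\zeta(1)-\Delta F|\ :\ \zeta\text{ a shape with }\zeta'\le K\big\}.$$

**Theorem 3.2.** *Let $C=0$. Suppose that $F'$ has no zero on $[0,1]$, and that $\operatorname{Cov}_{\xi,\theta}(f,\ell)$ has no zero on $[0,1]\times\mathbb R$. Then every shape has a nonzero adiabatic error, and as $K\to\infty$,*

$$\operatorname{Err}(K)=\frac{\mathcal L^2+o(1)}{\ln K},\qquad\mathcal L=\int_0^1\sqrt{\beta\,\big|F'(\xi)\operatorname{Cov}_{\xi,0}(f,\ell)\big|}\;d\xi .$$

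Such potentials exist whenever $|\nabla\phi|$ is nonconstant on every level set. Indeed, integrating along the flow of $B$ produces a $V$ for which $f$ equals $\ell$ plus a large constant.

*Proof.* We have $\partial_\theta\langle f\rangle=-\beta\operatorname{Cov}(f,\ell)$, which is bounded. So (6) gives $|G_\xi(\xi,\theta)-F'(\xi)|\le c_0|\theta|$ for all $\theta$. Let $\varsigma$ be the sign of $F'$ and put $N=-\varsigma\Lambda$. Then (13) reads

$$\frac{dN}{ds}=|F'(\zeta)|+r\,\zeta'N,\qquad N(0)=0,$$

with a coefficient satisfying $|r|\le c_0$. Since $\int_0^1\zeta'=1$, there are constants $c_1,c_2>0$, independent of $\zeta$, with

$$c_1s\le N(s)\le c_2s. \tag{18}$$

Hence $y=\zeta'N=|\theta|$ is positive on $(0,1)$. Viewed as functions of $\xi$, these quantities satisfy

$$\frac{d}{d\xi}\ln N=\frac{|F'|}{y}+r. \tag{19}$$

Neither $\theta$ nor the covariance changes sign, so

$$|\widehat F_\zeta(1)-\Delta F|=\int_0^1D(\xi,y(\xi))\,d\xi>0,\qquad D(\xi,y)=\beta\int_0^y\big|\operatorname{Cov}_{\xi,-\varsigma y'}(f,\ell)\big|\,dy' .$$

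The function $D$ increases in $y$. Uniformly in $\xi$, we have $D=\kappa(\xi)y+O(y^2)$, where $\kappa=\beta|\operatorname{Cov}_{\xi,0}(f,\ell)|>0$. Put

$$S(\xi)=\int_0^\xi\sqrt{\kappa|F'|}\,dx,\qquad\epsilon=\frac{\mathcal L}{\ln K},$$

so that $S(1)=\mathcal L$.

*Lower bound.* A shape with $\zeta'\le K$ reaches the level $\xi=\epsilon$ no earlier than $s=\epsilon/K$. By (18) and (19),

$$\int_\epsilon^1\frac{|F'|}{y}\,d\xi\le\ln\frac K\epsilon+c=(1+o(1))\ln K, \tag{20}$$

uniformly over such shapes. Moreover, uniformly in $\xi$ and $y>0$,

$$D(\xi,y)+\frac{\epsilon^2|F'(\xi)|}{y}\ge(2-o(1))\,\epsilon\,S'(\xi). \tag{21}$$

For $y\le\sqrt\epsilon$, this follows from $D\ge(1-o(1))\kappa y$ and the inequality of arithmetic and geometric means. For $y>\sqrt\epsilon$, it follows from $D\ge D(\xi,\sqrt\epsilon)\ge c\sqrt\epsilon$. Integrating (21) over $[\epsilon,1]$ and using (20) gives

$$\operatorname{Err}(K)\ge(2-o(1))\,\epsilon\mathcal L-(1+o(1))\,\epsilon^2\ln K=(1-o(1))\,\epsilon\mathcal L .$$

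*Upper bound.* Define a decelerating shape by $\zeta'=z(\zeta)$ and $\zeta(0)=0$, where

$$z(\xi)=e^{-S(\xi)/\epsilon}\int_0^1e^{S(x)/\epsilon}\,dx .$$

Then $\int_0^1d\xi/z=1$, so $\zeta(1)=1$. Also $z\le e^{\mathcal L/\epsilon}=K$. By (19), $y=zN$ solves $y'=|F'|+(r-S'/\epsilon)\,y$ with $y(0)=0$. Since $|F'|$ and $S'$ are continuous and positive,

$$y(\xi)\le\int_0^\xi|F'(x)|\,e^{c_0(\xi-x)-(S(\xi)-S(x))/\epsilon}\,dx\le(1+o(1))\,\frac{\epsilon\,|F'(\xi)|}{S'(\xi)}$$

uniformly in $\xi$. The error of this shape is therefore at most

$$(1+o(1))\,\epsilon\int_0^1\frac{\kappa|F'|}{S'}\,d\xi=(1+o(1))\,\epsilon\mathcal L .$$

Since $\epsilon\mathcal L=\mathcal L^2/\ln K$, the theorem follows. □

## 4. Outlook and conclusions

In the compact setting considered here, the sampler of [5] is exact for all potentials precisely when its level sets are parallel hypersurfaces. For other reaction coordinates the error can persist under slow pulling, and the sample variance does not reveal it, because that variance tends to zero. Under the hypotheses of Theorem 3.2, reducing the adiabatic error to $\eta$ by the shape alone requires a ratio of peak to mean speed of $\exp((\mathcal L^2+o(1))/\eta)$. Adding the Fixman term and the rotation (12) instead makes (2) exact for every protocol, with $|W|\le\max|f|$ at all speeds.

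Several questions lie outside these results. Theorem 2.3 does not exclude weights that depend on the momenta, or corrections adapted to $V$. Theorem 3.2 fixes the shape before letting $\tau\to\infty$, so it does not cover protocols that alternate ever shorter pulses with long rests. The perturbations in Theorem 3.1 are small in the uniform norm but have large derivatives. Finally, all our statements concern continuous time. A discretization of the rotated dynamics that satisfies (2) exactly would be a step toward using escorting fields in samplers such as that of [9].
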